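# Three Times Scheffé: Post-Selection Inference with Random Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $d$ fixed covariates, Scheffé's constant $\chi_{d,\alpha}\approx\sqrt d$ protects least squares inference against every data-driven choice of a linear submodel. Does it still do so when the covariates are random? If not, what replaces it?

We show that it fails even for ordinary variable selection in a Gaussian linear model. There the largest $t$-statistic for a null coefficient can be a spin glass ground state exceeding $1.078\sqrt d$. For Gaussian data and all linear submodels, the correct multiple of Scheffé's constant in high dimension is $1+R/(1+\sqrt{1-R^2})$, where $R$ is the multiple correlation. We also find the exact Gaussian worst case for any exponential number of coefficients. For general covariates, doubling Scheffé's constant is not enough. Tripling it is enough for the Gaussian approximation in every dimension, under any misspecification and dependence. The main tool is a tail inequality for standardized Gaussian quadratic forms with arbitrary covariance. It also gives a finite sample bound that needs only independence and four moments.

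## 1 Introduction

Scheffé's (1953) constant $\chi_{d,\alpha}$, the square root of the $(1-\alpha)$-quantile of $\chi^2_d$, is the usual fallback for inference after model selection. With fixed covariates it bounds the quantile of the maximum $t$-statistic over any collection of submodels (Berk et al., 2013). Kuchibhotla, Brown, Buja and Cai (2019), henceforth KBBC, extended the maximum statistic to random covariates and misspecified models. They noted in their Section 6 that worst-case results existed only for fixed designs. We ask what becomes of Scheffé's bound in their setting.

Let $Z_i=(X_i^\top,Y_i)^\top\in\mathbb R^{d+1}$, $1\le i\le n$, have finite fourth moments and an otherwise arbitrary joint law. Put
$$\hat\Sigma=\frac1n\sum_{i=1}^n X_iX_i^\top,\qquad \hat\Gamma=\frac1n\sum_{i=1}^n X_iY_i .$$
Write $\Sigma,\Gamma$ for their expectations, and assume that $\Sigma$ is invertible. A *linear submodel* is a subspace $L\subseteq\mathbb R^d$. Dropping variables, merging categories and regressing on principal components all produce one. Let $\hat\beta_L$ and $\beta_L$ minimize the empirical and the expected squared error over $L$.

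Let $W$ be a centered Gaussian symmetric matrix with the covariance of $n^{-1/2}\sum_i Z_iZ_i^\top$. The Gaussian counterpart of the centered score $\sqrt n\,a^\top(\hat\Gamma-\hat\Sigma\theta)$ is
$$w(a,\theta):=(a^\top,0)\,W\,(-\theta^\top,1)^\top .$$
The $t$-statistics and their supremum are then approximated by
$$G(L,a):=\frac{w(a,\beta_L)}{\operatorname{sd}(w(a,\beta_L))}\quad(a\in L),\qquad T:=\sup_L\sup_{a\in L}|G(L,a)|. \tag{1}$$

If $L$ is the coordinate subspace of $M\subseteq\{1,\dots,d\}$ and $a=\Sigma_M^{-1}e_j$, this is the process $G_{M,j}$ of KBBC. Every pair $(L,a)$ with $a\ne0$ arises in this way once linear combinations are added to the list of covariates: take a $\Sigma$-orthogonal basis of $L$ containing $a$. So the quantile of $T$ is the supremum of KBBC's critical value over all lists of covariates with a given span. With fixed covariates and nonsingular $\operatorname{Var}(\hat\Gamma)$, it equals $\chi_{d,\alpha}$.

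The table gives the worst-case critical value divided by $\sqrt d$, as $d\to\infty$. The last two rows are proved here, except for $1.178$, which is Bonferroni's bound.

| Observations | All linear submodels | All subsets of $d$ covariates |
|---|---|---|
| Fixed covariates (Berk et al., 2013) | $1$ | in $[0.636,\ 0.867]$ |
| Jointly Gaussian | $2$ | in $[1.078,\ 1.176]$ |
| Arbitrary | in $[2.121,\ 2.916]$ | in $[1.078,\ 1.178]$ |

**Why can Scheffé's constant fail?** For $a\in L$,
$$a^\top(\hat\Gamma-\hat\Sigma\beta_L)=a^\top(\hat\Gamma-\Gamma)-a^\top(\hat\Sigma-\Sigma)\beta_L .$$
The last term vanishes for fixed covariates. In a single model it only changes the variance, and the sandwich formula accounts for it (Buja et al., 2019). Across models it is a random bilinear form, and selection moves both of its arguments.

Even orthogonal designs are affected. Let $X\sim N(0,I_d)$ and $Y=\sum_l X_l+\varepsilon$, with $\varepsilon$ an independent standard normal. For $M\ni1$,
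$$G_{M,1}=\frac{g_0+\sum_{l\notin M}g_l}{\sqrt{1+d-|M|}}$$
with independent standard normal $g_l$. Omitting the covariates with $g_l>0$ gives about $\sqrt{d/\pi}$. A fixed orthogonal design has critical value about $\sqrt{2\log d}$.

**Organization of the paper.** Section 2 proves the main inequality and the universal bound on $T$. Section 3 turns it into confidence intervals, finds the exact Gaussian constant and shows that other laws are worse. Section 4 treats variable selection, and Section 5 treats finite samples. Section 6 lists what remains open. The longer proofs are in the appendices.

**Notation.** We set $0/0=0$. For a basis matrix $B$ of $L$, let $\hat\Sigma_L^-:=B(B^\top\hat\Sigma B)^{-1}B^\top$. A GOE matrix is symmetric with independent centered Gaussian entries, of variance 1 above the diagonal and 2 on it. For iid data, $(X,Y)$ is a generic observation and subscripts on $X$ denote coordinates. In that case $G$ does not depend on $n$. Statements about $G$ as $d\to\infty$ describe the actual $t$-statistics when $n\to\infty$ first.

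## 2 Main Inequality

The process (1) can have rank of order $d^2$. A bound based on rank, as in Bachoc et al. (2020), therefore gives only $T=O_p(d)$. The following result uses instead that the process is quadratic in few parameters.

**Theorem 2.1 (Standardized quadratic forms).** *Let $W$ be a symmetric $N\times N$ matrix with jointly Gaussian centered entries and any covariance. For every $u>0$,*
$$\mathbb P\left(\sup_{v\in\mathbb R^N}\frac{|v^\top Wv|}{\operatorname{sd}(v^\top Wv)}>u\right)\le\sum_{k=1}^N2^{k-1}\binom Nk\,\mathbb P(\chi_k^2>u^2). \tag{2}$$

The proof uses two standard facts.

*Kac–Rice formula* (Azaïs and Wschebor, 2009, Chapter 6). Let $F$ be a finite Gaussian linear combination of smooth fields on a $k$-dimensional Riemannian manifold, with $F(t)\sim N(0,I_k)$ in local orthonormal frames. Almost surely all zeros of $F$ are nondegenerate. Their expected number is
$$(2\pi)^{-k/2}\int\mathbb E\big[\,|\det DF(t)|\;\big|\;F(t)=0\big]\,dt.$$
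To count only zeros at which a jointly Gaussian smooth field exceeds $u$, insert the indicator of that event.

*Bihomogeneous Bézout bound* (Morgan and Sommese, 1987). Consider $p+q$ equations of bidegrees $(d_i,e_i)$ on $\mathbb{CP}^p\times\mathbb{CP}^q$. The number of isolated solutions is at most the coefficient of $x^py^q$ in $\prod_i(d_ix+e_iy)$.

*Proof.* The case $N=1$ is trivial, so let $m=N-1\ge1$. We may assume that $W$ has a density: add a small independent multiple of a GOE matrix, let it tend to zero, and apply Fatou's lemma.

Then $f(v)=v^\top Wv/\operatorname{sd}(v^\top Wv)$ is smooth on $\mathbb{RP}^m$. Write $f(v)=\langle g,\varphi(v)\rangle$ with $g$ standard normal and $\|\varphi\|=1$. The map $\varphi$ is an immersion, because $vx^\top+xv^\top$ is a multiple of $vv^\top$ only when $x$ is parallel to $v$. Give $\mathbb{RP}^m$ the induced metric and put $H=\nabla^2f+fI_m$.

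At each point, $f$, $\nabla f$ and $H$ depend on the radial, tangential and normal components of $g$ respectively. They are therefore independent, and $(f,\nabla f)\sim N(0,I_{m+1})$. Let $\mathsf e_k(H)$ be the $k$th elementary symmetric function of the eigenvalues of $H$. For $0\le j\le m$, set
$$A_j=\int\mathbb E|\mathsf e_{m-j}(H(v))|\,dv,\qquad c_j=(2\pi)^{-(m+1)/2}\,2^{(j-1)/2}\,\Gamma\!\left(\tfrac{j+1}2\right)A_j .$$

*Step 1: critical points.* If $\max f>u$, then $f$ has a critical point above $u$. By Kac–Rice and expansion of the determinant,
$$\mathbb P(\max f>u)\le(2\pi)^{-\frac{m+1}2}\int\!\!\int_u^\infty e^{-x^2/2}\,\mathbb E|\det(xI-H)|\,dx\,dv\le\sum_{j=0}^mc_j\,\mathbb P(\chi_{j+1}^2>u^2).$$
The same holds for $-f$. It remains to prove that $2c_j\le2^j\binom N{j+1}$.

*Step 2: a second counting problem.* Fix $j$. Take independent copies $W_1,\dots,W_{j+2}$ of $W$, with fields $f_1,\dots,f_{j+2}$. For $y$ in the open unit ball of $\mathbb R^j$ and an angle $\tau$, put
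$$s=\sqrt{1-\|y\|^2},\qquad \omega=(y,\ s\cos\tau,\ s\sin\tau),\qquad f_\omega=\sum_i\omega_if_i,$$
$$f_*=f_{j+1}\cos\tau+f_{j+2}\sin\tau,\qquad f_\circ=\partial_\tau f_* .$$
Let $\mathcal N$ be the number of zeros of the standard normal field
$$F(v,y,\tau)=(\nabla f_\omega,\ f_1,\dots,f_j,\ f_*).$$

Write $B=(\nabla f_1,\dots,\nabla f_j)$. At a zero, $f_\omega=0$ and $\nabla f_*=-By/s$. Hence
$$DF=\begin{pmatrix}H_\omega&B(I+yy^\top/s^2)&s\nabla f_\circ\\ B^\top&0&0\\ -y^\top B^\top/s&0&f_\circ\end{pmatrix},\qquad |\det DF|=\frac{|f_\circ|}{s^2}\left|\det\begin{pmatrix}H_\omega&B\\B^\top&0\end{pmatrix}\right| .$$
Given $F=0$, the variables $H_\omega$, $f_\circ$ and $B$ are independent, $H_\omega$ has the law of $H$, and $f_\circ$ is standard normal. Moreover $B$ has the law of $B_0(I-yy^\top)^{1/2}$, where $B_0$ has independent standard normal entries. Passing from $B$ to $B_0$ cancels the factor $s^{-2}$.

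Diagonalizing $H$ and using the Cauchy–Binet formula gives
$$\mathbb E_{B_0}\det\begin{pmatrix}H&B_0\\B_0^\top&0\end{pmatrix}=(-1)^j\,j!\,\mathsf e_{m-j}(H).$$
The range of $(y,\tau)$ has volume $2\pi^{j/2+1}/\Gamma(j/2+1)$. Kac–Rice, Jensen's inequality and the duplication formula now give
$$\mathbb E\mathcal N\ge(2\pi)^{-\frac{m+j+1}2}\sqrt{\frac2\pi}\;j!\;\frac{2\pi^{j/2+1}}{\Gamma(j/2+1)}\,A_j=4c_j .$$

*Step 3: Bézout.* Locally, $(f_\omega,\nabla f_\omega)$ is a smooth invertible matrix times $\sum_i\omega_iW_iv$. Also $f_*=(f_\omega-\sum_{i\le j}y_if_i)/s$. A nondegenerate zero of $F$ is therefore a nondegenerate solution of
$$\sum_i\omega_iW_iv=0,\qquad v^\top W_iv=0\quad(1\le i\le j),$$
and so is isolated in $\mathbb{CP}^m\times\mathbb{CP}^{j+1}$. The coefficient of $x^my^{j+1}$ in $(x+y)^{m+1}(2x)^j$ is $2^j\binom N{j+1}$. Each projective solution accounts for at most two zeros, $(v,\pm\omega)$. Thus $4c_j\le2\cdot2^j\binom N{j+1}$. ∎

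Bounding absolute curvature integrals by counting solutions on random linear sections is the method of Bürgisser et al. (2008) and Lotz (2015). Their explicit bounds use the equations of a variety, and Lotz's grows exponentially with the codimension, which here is of order $N^2$. Counting in the parameter space avoids this cost. Covering numbers offer another route to bounds of a similar order, with larger constants; see Zhang and Kileel (2023).

**How sharp is the inequality?** For each fixed $N$, the supremum over covariances of the left side of (2) is asymptotic to the right side as $u\to\infty$. This is proved at the end of Appendix B.

### 2.1 A Universal Scheffé Bound

**Corollary 2.1.** *For every law of the observations and every $t\ge0$,*
$$\mathbb P(T^2\ge8.5\,d+2.5\,t)\le\tfrac12e^{-t}. \tag{3}$$
*In particular, $\mathbb P(T\ge3\chi_{d,\alpha})\le\alpha$ for every $d\ge1$ and every $\alpha\le1/e$.*

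*Proof.* Let $\bar T=\sup_{a,\theta\in\mathbb R^d}|w(a,\theta)|/\operatorname{sd}(w(a,\theta))$, so that $T\le\bar T$. The expression $(a^\top,0)W(-\theta^\top,a_1)^\top$ is a Gaussian quadratic form in $(a,\theta)\in\mathbb R^{2d}$. It equals $w(a,\theta)$ when $a_1=1$. By scaling and continuity, such $a$ suffice in the definition of $\bar T$. Thus (2) holds for $\bar T$ with $N=2d$.

For $\lambda=65/162$ we have $\mathbb Ee^{\lambda\chi_k^2}=(9/4)^k$. Integrating the tail gives
$$\mathbb Ee^{\lambda\bar T^2}\le\sum_{k=1}^{2d}2^{k-1}\binom{2d}k\Big(\frac94\Big)^k\le\frac12\Big(\frac{11}2\Big)^{2d}\le\frac12e^{8.5\lambda d}. \tag{4}$$
Since $\lambda>0.4$, Markov's inequality gives (3).

If $d=1$, there is only one statistic and the last claim is clear. For $d\ge2$, the law $\chi_d^2$ is log-concave with hazard rate at most $1/2$. Hence $\mathbb P(\chi_d^2>x)\ge e^{-1}e^{-(x-d)/2}$ for $x\ge d$. Taking $x=\chi_{d,\alpha}^2\ge d$,
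$$\mathbb P(T^2\ge9x)\le\tfrac12e^{-0.2d}e^{-3.6(x-d)}\le e^{-1}e^{-(x-d)/2}\le\alpha. \qquad∎$$

## 3 Inference for All Linear Submodels

If $\hat\Sigma$ is positive definite on $L$, the normal equations give the exact identity
$$c^\top(\hat\beta_L-\beta_L)=a^\top(\hat\Gamma-\hat\Sigma\beta_L),\qquad a=\hat\Sigma_L^-c\in L. \tag{5}$$
The vector $a$ is random. This costs nothing, because our bounds hold for all $a\in L$ at once.

Let $\hat V_L=n^{-2}\sum_iX_iX_i^\top(Y_i-X_i^\top\hat\beta_L)^2$. The sandwich standard error is $\widehat{\rm se}(L,c)=(c^\top\hat\Sigma_L^-\hat V_L\hat\Sigma_L^-c)^{1/2}$.

**Corollary 3.1.** *Let the observations be iid and let $d$ be fixed. Suppose that $w(a,\beta_L)$ has positive variance for all $L$ and all nonzero $a\in L$. For $\alpha\le1/e$, the intervals*
$$c^\top\hat\beta_L\pm3\chi_{d,\alpha}\,\widehat{\rm se}(L,c)$$
*cover $c^\top\beta_L$ for all $L$ and $c$ simultaneously, with asymptotic probability at least $1-\alpha$.*

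*Proof.* By (5), the largest studentized error is
$$\sup_L\sup_{a\in L}\frac{|a^\top(\hat\Gamma-\hat\Sigma\beta_L)|}{(a^\top\hat V_La)^{1/2}}.$$
The pairs $(L,a)$ with $\|a\|=1$ form a compact set. On it, $na^\top\hat V_La$ converges uniformly to the positive continuous function $\operatorname{Var}w(a,\beta_L)$. By the central limit theorem for $\sum_iZ_iZ_i^\top$, the supremum converges in law to $T$. Now apply Corollary 2.1. ∎

These intervals need neither a bootstrap nor a search over models. Earlier guarantees for population coefficients with random covariates concern finite collections of subsets (Bachoc et al., 2019; KBBC; Kuchibhotla et al., 2020) or contrasts within one model (Chang et al., 2023). We now ask how much of the factor three is needed.

### 3.1 Gaussian Observations: The Exact Constant

**Theorem 3.1.** *Let the observations be iid centered Gaussian. Suppose that $R^2=\Gamma^\top\Sigma^{-1}\Gamma/\mathbb EY^2$ is a fixed number in $[0,1)$. The law of $T$ depends only on $d$ and $R$, and as $d\to\infty$,*
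$$\frac T{\sqrt d}\longrightarrow1+\frac R{1+\sqrt{1-R^2}}\quad\text{in probability}.$$

The proof is in Appendix A. The factor is $\sqrt2$ at $R^2=1/2$ and tends to $2$ as $R\to1$. Thus, for every $R>0$, the simultaneous coverage of Scheffé's intervals tends to zero. The proof of the lower bound uses only hyperplanes $L$, so a single data-driven linear restriction causes the failure.

### 3.2 Doubling Is Not Enough

Let $\mathcal P_{d,R}$ be the class of iid laws with $Y=X^\top\beta+\varepsilon$, Gaussian noise $\varepsilon$ independent of $X$, and multiple correlation $R$. The full model is correct and homoscedastic, and only the law of the covariates is free.

Let $g_{ij}$ be independent standard normals. Define the last passage time
$$\mathcal L_d:=\max_\Pi\sum_{(i,j)\in\Pi}g_{ij}^2,$$
where $\Pi$ runs over up-right lattice paths from $(1,2)$ to $(d-2,d-1)$ inside $\{i<j\}$.

**Theorem 3.2.** *For every $R\in(0,1)$, $d\ge3$ and $u>0$,*
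$$\sup_{\mathcal P_{d,R}}\mathbb P(T>u)\ge\mathbb P(\mathcal L_d>u^2). \tag{6}$$
*Moreover, $\mathbb P(\mathcal L_d>cd)\to1$ for every $c<4.5$.*

The proof is in Appendix B. Since $\sqrt{4.5}>2.121$, three is the smallest integer multiple of Scheffé's constant that is valid for all laws and dimensions.

## 4 Inference under Variable Selection

For subsets of $d$ fixed covariates, Scheffé's constant has room to spare. The critical value is at most $(\sqrt3/2+o(1))\sqrt d$ (Berk et al., 2013, Section 6), and it can be much smaller under restricted isometry (Bachoc et al., 2018). One might hope that this slack absorbs the effect of random covariates. It does not.

### 4.1 A Counterexample

Let $m$ be even and $d=2m+1$. From independent standard normals $F_b,e_{b,l},\eta,\varepsilon$, form two equicorrelated groups of controls, a covariate of interest and a response:
$$X_{b,l}=F_b+e_{b,l},\qquad S_b=\sum_{l=1}^mX_{b,l}\qquad(b=1,2),$$
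$$X_0=S_1+S_2+\eta,\qquad Y=S_1-S_2+\varepsilon. \tag{7}$$
Other values of $d$ are handled by adding at most three independent covariates. Let $\mathcal M_0$ consist of the models containing $X_0$ and exactly half of each group.

Write $\mathsf P_*$ for the ground state energy of the Sherrington–Kirkpatrick model. It is the limit in probability of $\max_{x\in\{\pm1\}^m}x^\top Ax/(2m^{3/2})$, where $A$ is an $m\times m$ GOE matrix.

**Theorem 4.1.** *Under (7), the population coefficient of $X_0$ is zero in every $M\in\mathcal M_0$, and*
$$\frac1{\sqrt d}\max_{M\in\mathcal M_0}|G_{M,0}|\longrightarrow\sqrt2\,\mathsf P_*>1.078\quad\text{in probability}.$$

The proof is in Appendix C. It establishes the inequality without relying on numerical solutions of the Parisi formula. By choosing the controls, an analyst can therefore make a null coefficient significant by Scheffé's standard, with probability tending to one. The design is strongly collinear and has $R\to1$.

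### 4.2 How Many Coefficients Does It Take?

For $e^{hd}$ coefficients in a fixed design of rank $d$, Berk et al. (2013, Section 6.3) obtained the first-order bound $\sqrt{(1-e^{-2h})d}$. We now give its counterpart for Gaussian covariates.

Let $K_{d,N}(\alpha)$ be the supremum of the $(1-\alpha)$-quantile of $\max_{i\le N}|G(L_i,a_i)|$. The supremum is over all nonsingular centered Gaussian laws and all lists of $N$ pairs with $a_i\in L_i$.

**Theorem 4.2.** *Fix $\alpha\in(0,1)$. If $d^{-1}\log N\to h\in(0,\infty)$, then*
$$\frac{K_{d,N}(\alpha)}{\sqrt d}\longrightarrow\kappa(h):=\begin{cases}\sqrt{2h},&h\le1/2,\\[2pt]2-e^{1/2-h},&h\ge1/2.\end{cases}$$

The proof is in Appendix D. Bonferroni's bound is $\sqrt{2h}$, and $\kappa(h)>1$ exactly when $\sqrt{2h}>1$. So, to first order and in the worst case, Scheffé's constant is valid only where Bonferroni's is at least as good. For all subsets we have $h=\log2$, which gives the upper bound $2-\sqrt e/2<1.176$.

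## 5 Finite Samples under Independence

So far the sample size has been large relative to $d$. The normal approximation in KBBC (Corollary 4.3 and Proposition 5.1) is controlled using exponential-type tails on the covariates. For all subsets, its stated rate needs $d=o(n^{1/7})$. A bound of Scheffé's order requires neither condition.

Put $\xi_{i,L}=X_i(Y_i-X_i^\top\beta_L)$ and
$$\tilde V_L=\frac1{n^2}\sum_{i=1}^n(\xi_{i,L}-\mathbb E\xi_{i,L})(\xi_{i,L}-\mathbb E\xi_{i,L})^\top,\qquad V_L=\mathbb E\tilde V_L .$$

**Proposition 5.1.** *Let the observations be independent with finite fourth moments. For any $n$, $d$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$|c^\top(\hat\beta_L-\beta_L)|^2\le\big(14d+4\log(1/\alpha)\big)\;c^\top\hat\Sigma_L^-(V_L+\tilde V_L)\hat\Sigma_L^-c$$
*for all $c$ and all $L$ on which $\hat\Sigma$ is positive definite.*

*Proof.* We symmetrize as in Panchenko (2003). Let $(X_i',Y_i')$ be an independent copy of the sample, with expectation $\mathbb E'$. Set
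$$\Delta_i(a,\theta)=a^\top X_i(Y_i-X_i^\top\theta)-a^\top X_i'(Y_i'-X_i'^\top\theta),\qquad Q=\sup_{a,\theta}\frac{|\sum_i\Delta_i|}{(\sum_i\Delta_i^2)^{1/2}} .$$
Multiplying each $\Delta_i$ by $\operatorname{sign}(g_i)$, for independent standard normal $g_i$, preserves the law of $Q$. Also $\mathbb E[g_i\mid\operatorname{sign}g_i]=\sqrt{2/\pi}\operatorname{sign}g_i$.

Apply Jensen's inequality, and then (4) conditionally on both samples with $W=\sum_ig_i(Z_iZ_i^\top-Z_i'Z_i'^\top)$. This gives $\mathbb E\exp(2\lambda Q^2/\pi)\le e^{8.5\lambda d}$. By Jensen's and Markov's inequalities, with probability at least $1-\alpha$,
$$\mathbb E'Q^2\le\frac\pi2\big(8.5d+2.5\log(1/\alpha)\big)\le14d+4\log(1/\alpha).$$

For $a\in L$,
$$\mathbb E'\sum_i\Delta_i(a,\beta_L)=na^\top(\hat\Gamma-\hat\Sigma\beta_L),\qquad\mathbb E'\sum_i\Delta_i^2(a,\beta_L)=n^2a^\top(V_L+\tilde V_L)a .$$
By Cauchy–Schwarz, the square of the first quantity is at most $\mathbb E'Q^2$ times the second. Identity (5) completes the proof. ∎

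Like KBBC's Corollary 4.3, this bound involves population variances. It is not by itself a computable interval.

## 6 Summary and Open Questions

Random covariates make the post-selection process bilinear, and Scheffé's bound then fails even for Gaussian data. A bound of the same order holds for every law. For Gaussian data we found the exact first-order constant, both as a function of $R$ and, in the worst case, as a function of the number of coefficients.

Three entries of the table in Section 1 are only bracketed: the constant for all linear submodels under arbitrary laws, and the two all-subsets constants with random covariates. We have also not determined how fast $d$ may grow in Corollary 3.1.

## A Proof of Theorem 3.1

The statistic $T$ is unchanged by invertible linear transformations of $X$ and by scaling $Y$. So take $X\sim N(0,I_d)$ and $Y=RX_1+\sigma\varepsilon$, where $\sigma=\sqrt{1-R^2}$ and $\varepsilon$ is an independent standard normal. Give $\varepsilon$ the coordinate vector $e_0$. In the coordinates $(\varepsilon,X)$, the matrix $W$ is GOE.

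Let $P$ be the projection onto the orthogonal complement of $L$ in $\mathbb R^d$. For unit $a\in L$,
$$G(L,a)=a^\top Wr_L,\qquad r_L=\frac{\sigma e_0+RPe_1}{\|\sigma e_0+RPe_1\|},\qquad a\perp r_L. \tag{8}$$
If $R=0$, then $T^2\sim\chi_d^2$. Suppose that $R>0$. Put $s=R/(1+\sigma)=(1-\sigma)/R$ and $E=\operatorname{span}(e_0,e_1)$.

Let $q=\|Pe_1\|^2=e_1^\top Pe_1$ and $x=\sigma^2+R^2q$. The component of $r_L$ orthogonal to $E$ has squared length
$$\frac{R^2q(1-q)}x=\frac{1+\sigma^2-x-\sigma^2/x}{R^2}\le s^2. \tag{9}$$
Equality holds at $x=\sigma$, that is, at $q=q_*:=\sigma/(1+\sigma)$.

*Upper bound.* Put $A=W^2/d$ and $z=(1+s)^2/s>4$. With probability tending to one, $zI-A$ is positive definite. The semicircle law and rotation invariance give, uniformly over unit $e\in E$,
$$e^\top(zI-A)^{-1}e\longrightarrow\int_{-2}^2\frac{\sqrt{4-t^2}}{2\pi(z-t^2)}\,dt=\frac s{1+s}.$$
Take $e$ along the projection of $r_L$ onto $E$. By (9) and Cauchy–Schwarz,
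$$1-s^2\le(e^\top r_L)^2\le e^\top(zI-A)^{-1}e\;\big(z-r_L^\top Ar_L\big).$$
Therefore
$$\frac{T^2}d\le\sup_Lr_L^\top Ar_L\le z-\frac{(1-s^2)(1+s)}s+o_p(1)=(1+s)^2+o_p(1).$$

*Lower bound.* For a unit vector $y\perp E$, let $L(y)$ be the hyperplane of $\mathbb R^d$ with normal $\sqrt{q_*}\,e_1+\sqrt{1-q_*}\,y$. Then
$$r_{L(y)}=\sqrt{1-s^2}\,v_0+sy,$$
where $v_0$ is the fixed unit vector along $\sigma e_0+Rq_*e_1$. Every vector orthogonal to both $E$ and $y$ lies in $L(y)$.

Compress $W$ to $\operatorname{span}(v_0)\oplus E^\perp$ and tridiagonalize it starting from $v_0$. This gives orthonormal vectors $v_0,v_1,\dots$ with $v_i^\top Wv_k=0$ for $|i-k|>1$ and $v_{i-1}^\top Wv_i\sim\chi_{d-i}$ (Trotter, 1984).

Fix $J\ge1$. Let $c_i=\sqrt{1-s^2}\,s^i$ for $i<J$, and let $c_J=s^J$. The unit vectors
$$r=\sum_{i=0}^Jc_iv_{2i},\qquad a=\sum_{i=0}^Jc_iv_{2i+1}$$
satisfy $r=r_{L(y)}$ and $a\in L(y)$, where $y=(r-c_0v_0)/s$. Hence
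$$\frac T{\sqrt d}\ge\frac{a^\top Wr}{\sqrt d}\longrightarrow1+\sum_{i<J}c_ic_{i+1}.$$
The right side tends to $1+s$ as $J\to\infty$. ∎

## B Proof of Theorem 3.2

We use the staircase triangulation of a product of simplices (see Sturmfels, 1996), in the following form.

**Lemma B.1.** *Let $\psi$ be a function on a lattice rectangle such that $\psi(i+1,j)-\psi(i,j)$ is strictly increasing in $j$. Let $\Pi$ be an up-right path between opposite corners.*

1. *There are numbers $\mu_i,\nu_j$ such that $D(i,j):=\mu_i+\nu_j+\psi(i,j)\le0$, with equality exactly on $\Pi$.*
2. *For any nonzero numbers $(z_{ij})_{(i,j)\in\Pi}$, there are $a_i^0,b_j^0$ with $a_i^0b_j^0=z_{ij}$ on $\Pi$.*

*Proof.* Each step of $\Pi$ enters a new row or column. So both systems of equalities can be solved successively along $\Pi$. Let $j_i$ be the height at which $\Pi$ moves from column $i$ to column $i+1$. Then $D(i+1,j)-D(i,j)$ has the sign of $j-j_i$. Since $j_i$ is nondecreasing, $D(\cdot,j)$ increases strictly until it meets $\Pi$ and decreases strictly after leaving it. ∎

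*Step 1: products that concentrate on a path.* Let $p=d-1$ and $U_i=\epsilon_ie^{i\zeta}$ for $i=1,\dots,p$. Here $\zeta\sim N(0,\tau)$, the $\epsilon_i$ are uniform signs, and all are independent. The variables $E_{ij}=U_iU_je^{-\tau(i+j)^2}$ have unit $L^2$ norm. Those with $i<j$ are orthonormal.

Fix a path $\Pi$ as in the definition of $\mathcal L_d$, and a unit vector $z\in\mathbb R^\Pi$ with nonzero entries. Apply the lemma on $[1,p-1]\times[2,p]$ with $\psi(i,j)=(i+j)^2$. Set $a_i=a_i^0e^{\tau\mu_i}$ and $b_j=b_j^0e^{\tau\nu_j}$, with $a_p=b_1=0$. As $\tau\to\infty$,
$$(a^\top U)(b^\top U)=\sum_{i,j}a_i^0b_j^0e^{\tau D(i,j)}E_{ij}=\sum_{(i,j)\in\Pi}z_{ij}E_{ij}+o_{L^2}(1). \tag{10}$$

*Step 2: these products are scores.* Fix $\tau$ and put $\Lambda=\mathbb EUU^\top$. Let $B$ be Bernoulli$(\eta)$, and let $X_d,\varepsilon$ be standard normal, all independent of each other and of $U$. Define
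$$X=(\eta^{-1/4}BU,\ X_d),\qquad Y=RX_d+\sqrt{1-R^2}\,\varepsilon .$$
This law belongs to $\mathcal P_{d,R}$, with $\beta=Re_d$ and $\Sigma=\operatorname{diag}(\eta^{1/2}\Lambda,1)$.

For $a,b\in\mathbb R^p$, set
$$\bar a=(a,\ -\eta^{1/4}a^\top\Lambda b),\qquad\bar b=(b,\ \eta^{1/4}),\qquad L=\{\theta:\theta^\top\Sigma\bar b=0\}.$$
Then $\bar a\in L$ and $\beta-\beta_L=t\bar b$, where $t=R\eta^{-1/4}/(1+b^\top\Lambda b)$. The $L^4$ norm of $\eta^{-1/4}BU$ does not depend on $\eta$. So, as $\eta\to0$,
$$t^{-1}(\bar a^\top X)(Y-X^\top\beta_L)=\eta^{-1/2}B\,(a^\top U)(b^\top U)+O_{L^2}(\eta^{1/4}).$$

The left side has mean zero. Hence the covariances of these scores converge to the $L^2$ inner products of the variables in (10). Take any finite list of pairs $(\Pi,z)$, let $\eta\to0$, and then let $\tau\to\infty$. The corresponding statistics $G(L,\bar a)$ converge jointly in law to the variables $\sum_{(i,j)\in\Pi}z_{ij}g_{ij}$. Enlarging the list to a dense set proves (6).

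*Step 3: comparison with geometric weights.* Let $\mathbb P(K=k)=\frac34\,4^{-k}$ for $k\ge0$, and put $V=\frac38+\frac{15}8K$. We claim that $V$ is below $g^2$ in the convex order, where $g$ is standard normal.

Both have mean one. It suffices to compare the integrals of their quantile functions over $[1-x,1]$ for $0<x<1$ (Shaked and Shanthikumar, 2007, Section 3.A). The integral for $V$ is linear between the points $x=4^{-k}$, and the integral for $g^2$ is concave. So only these points need checking.

Define $z_k$ by $\mathbb P(|g|>z_k)=4^{-k}$, and let $\rho=\phi/(1-\Phi)$ be the normal hazard rate. Then
$$\mathbb E[V\mid K\ge k]=1+\tfrac{15}8k,\qquad\mathbb E[g^2\mid|g|>z_k]=1+z_k\rho(z_k).$$
We have $1.150<z_1<1.151$, and so $z_1\rho(z_1)=8z_1\phi(z_1)>1.89>15/8$.

The derivative of $z\rho(z)$ with respect to $-\log(1-\Phi(z))$ is $1+z(\rho(z)-z)$. Laplace's continued fraction gives $\rho(z)>z+z/(z^2+2)$, so this derivative exceeds $1.39$ for $z\ge1.15$. Each increment of $k\ge1$ therefore adds more than $1.39\log4>15/8$. The claim follows.

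*Step 4: the passage time.* Let $\ell_m$ be the expected last passage time from $(0,0)$ to $(m,m)$ with $\chi_1^2$ weights, omitting the starting point. For geometric weights with mass function $(1-q)q^k$, the corresponding expectation is asymptotic to
$$m\left(\frac{(1+\sqrt q)^2}{1-q}-1\right)$$
(Johansson, 2000, Theorem 1.1). At $q=1/4$ this is $2m$. Passage times are convex in each weight, so Step 3 gives
$$\liminf_{m\to\infty}\frac{\ell_m}m\ge2\cdot\frac38+\frac{15}8\cdot2=4.5.$$

Now force the paths in $\mathcal L_d$ through the points $(1+km,\ 2+m+km)$, $k=0,1,\dots$, that lie in the rectangle. The squares between consecutive points lie in $\{i<j\}$ and contribute independent passage times with mean $\ell_m$. By the law of large numbers, $\mathcal L_d/d\ge\ell_m/m-o_p(1)$. Let $m\to\infty$. ∎

**Sharpness of Theorem 2.1.** Take $W_{ij}=e^{\tau(i-j)^2}g_{ij}$ for $i\le j\le N$. There are $2^{N-1}$ paths from $(1,N)$ to the diagonal with steps $(1,0)$ and $(0,-1)$, and each has $N$ points.

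Extend such a path by reflection to $(N,1)$. Apply Lemma B.1 with $\psi=(i-j)^2$ and the order of $j$ reversed. By symmetry, we may replace both $\mu$ and $\nu$ by their average. For $v_i=v_i^0e^{\tau\mu_i}$, only the terms of $v^\top Wv$ on the path survive as $\tau\to\infty$. Working outward from the diagonal, we can give them any nonzero coefficients, up to a common sign.

The worst-case tail is therefore at least that of the maximum of $2^{N-1}$ sums of $g_{ij}^2$ over distinct sets of size $N$. If two of these sums exceed $u^2$, so does their average. The average has fewer than $N$ terms of weight one, and the others have weight $1/2$. Its tail is thus $o(\mathbb P(\chi_N^2>u^2))$. Inclusion–exclusion gives the lower bound $(2^{N-1}-o(1))\,\mathbb P(\chi_N^2>u^2)$, which is asymptotic to the right side of (2). ∎

## C Proof of Theorem 4.1

Let $k=m/2$, and let $A_b$ be the selected half of group $b$. The regression of $S_b$ on the selected controls gives each member of $A_b$ the coefficient $(m+1)/(k+1)$. The residual is
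$$u_b=\frac k{k+1}F_b+\sum_{l\notin A_b}e_{b,l}-\frac k{k+1}\sum_{l\in A_b}e_{b,l}=\sum_lx_{b,l}e_{b,l}+O_{L^2}(1),$$
where $x_{b,l}=-1$ on $A_b$ and $x_{b,l}=1$ elsewhere.

The residuals of $X_0$ and $Y$ on the controls are $u_1+u_2+\eta$ and $u_1-u_2+\varepsilon$. They are uncorrelated, because $\operatorname{Var}u_1=\operatorname{Var}u_2$. Thus the coefficient of $X_0$ is zero, and its score is proportional to the product of these two residuals.

Use the GOE matrix of the underlying standard normals, whose norm is $O_p(\sqrt m)$. As in (8), uniformly over $\mathcal M_0$,
$$G_{M,0}=\frac{x_1^\top W_1x_1-x_2^\top W_2x_2}{2m}+O_p(1),$$
where $W_1,W_2$ are independent $m\times m$ GOE matrices. The cross terms cancel by symmetry.

The vectors $x_b$ range over balanced sign vectors. This restriction is negligible. By sign invariance, the unrestricted maximizer of $\pm x^\top W_bx$ is uniform on the cube up to an overall sign. It can therefore be balanced by changing $O_p(\sqrt m)$ coordinates, at a cost of $O_p(m^{5/4})$. It follows that
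$$\max_{M\in\mathcal M_0}|G_{M,0}|=(2\mathsf P_*+o_p(1))\sqrt m=(\sqrt2\,\mathsf P_*+o_p(1))\sqrt d .$$

It remains to bound $\mathsf P_*$. Auffinger and Chen (2017, Theorem 1 and Corollary 2 of the arXiv version) prove that
$$\mathsf P_*=\inf_\gamma\sup_u\left\{\mathbb E\Big|B_1+\int_0^1\gamma(t)u_t\,dt\Big|-\frac12\int_0^1\gamma(t)\big(\mathbb Eu_t^2+t\big)\,dt\right\}.$$
Here $B$ is a Brownian motion, $\gamma$ is nonnegative, nondecreasing, right-continuous and integrable, and $u$ is progressively measurable with $|u|\le1$.

Suppose that $u$ is a martingale with $\mathbb Eu_t^2=t$. Using $|x|\ge u_1x$, the terms involving $\gamma$ cancel, and we get $\mathsf P_*\ge\mathbb E[u_1B_1]$. Such martingales appear in El Alaoui et al. (2021). We use a time change of the Krivine diffusion of Eldan and Naor (2019).

For a Brownian motion $\tilde B$, the martingale $\mathbb E[\operatorname{sign}\tilde B_1\mid\tilde B_s]$ has second moment $q(s)=\frac2\pi\arcsin s$. Define
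$$u_{q(s)}=\mathbb E[\operatorname{sign}\tilde B_1\mid\tilde B_s],\qquad B_{q(s)}=\int_0^s\sqrt{q'(r)}\,d\tilde B_r .$$
Then $B$ is a Brownian motion that generates the time-changed filtration, and $u$ is admissible. Since $(\tilde B_1,B_1)$ is Gaussian,
$$\mathsf P_*\ge\sqrt{\frac2\pi}\int_0^1\sqrt{q'(s)}\,ds=\frac2\pi\int_0^1(1-s^2)^{-1/4}\,ds=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}>0.7627.$$
Hence $\sqrt2\,\mathsf P_*>1.078$. ∎

## D Proof of Theorem 4.2

Let $A$ run through a sequence of symmetric $D\times D$ matrices. Assume that the spectral measures converge to the semicircle law on $[-2,2]$ and that the extreme eigenvalues converge to $\pm2$. For $x$ uniform on the unit sphere, Guionnet and Maïda (2005, Theorem 1.6 of the arXiv version) give
$$\frac1D\log\mathbb Ee^{D\theta x^\top Ax}\longrightarrow J(\theta)=\begin{cases}\theta^2,&|\theta|\le1/2,\\[2pt]2|\theta|-\frac12\log(2|\theta|)-\frac34,&|\theta|\ge1/2.\end{cases}$$

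Let $(a,r)$ be a uniform orthonormal pair. Then so is $(x,y)=(a+r,\,a-r)/\sqrt2$, and $a^\top Ar=(x^\top Ax-y^\top Ay)/2$. Given $x$, the vector $y$ is uniform on the sphere of $x^\perp$. By interlacing, its exponential moment lies between the two obtained by deleting the largest or the smallest eigenvalue of $A$. Therefore
$$\frac1D\log\mathbb Ee^{D\theta a^\top Ar}\longrightarrow2J(\theta/2).$$

This limit is differentiable. The Gärtner–Ellis theorem gives, for $0<t<2$,
$$-\frac1D\log\mathbb P(a^\top Ar>t)\longrightarrow I(t)=\begin{cases}t^2/2,&t\le1,\\[2pt]\frac12-\log(2-t),&t\ge1.\end{cases} \tag{11}$$
The function $\kappa$ is the inverse of $I$. The hypotheses on $A$ hold almost surely for GOE matrices divided by $\sqrt D$.

*Upper bound.* By (8), each statistic is $a_i^\top Wr_i$, for a deterministic orthonormal pair and a GOE matrix of size $d+1$. Given its spectrum, $W$ has Haar eigenvectors. For $\kappa(h)<t<2$, (11) and a union bound show that
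$$\mathbb P\Big(\max_{i\le N}|a_i^\top Wr_i|>t\sqrt d\ \Big|\ \text{spectrum}\Big)\le2Ne^{-d(I(t)+o(1))}\longrightarrow0 .$$
The bound is uniform over laws and lists.

*Lower bound.* Let $W$ be a GOE matrix of size $d$, and draw $N$ independent uniform orthonormal pairs $(a_i,r_i)$. For $0<t<\kappa(h)$, the events $\{a_i^\top Wr_i>t\sqrt d\}$ are independent given $W$. By (11), the sum of their conditional probabilities tends to infinity. Hence one of them occurs with probability tending to one. By averaging, the same is true for some deterministic lists with $e_1^\top r_i\ne0$ for all $i$.

Take $X\sim N(0,I_d)$, $Y=X_1+\sigma\varepsilon$ and $L_i=r_i^\perp$. Then $a_i\in L_i$, and the residual in $L_i$ is $(e_1^\top r_i)\,r_i^\top X+\sigma\varepsilon$. As $\sigma\to0$, the statistics $|G(L_i,a_i)|$ converge jointly in law to $|a_i^\top Wr_i|$. Choosing $\sigma$ small enough for each $d$ completes the proof. ∎
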